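\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{Mortensen observer for polyhedral nonsmooth dynamics -- When exactly is the equivalence with stochastic filtering lost?}
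\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth dynamics, Mortensen's minimum energy estimator is the small noise limit of the stochastic filter. It was suggested in \cite{CMMM} that this equivalence may be lost for variational inequalities. We give a necessary and sufficient condition for it, in any dimension, for dynamics that combine a bounded Lipschitz drift, a force that is constant on polyhedral cells (dry friction, relays) and oblique reflection in an orthant with a completely-$\mathcal S$ matrix. The disturbance is additive and nondegenerate, and the observation is a fixed $C^1$ path. The condition is deterministic and does not involve the noise covariance: at every contact, under every constant load that the contact can balance, rest must be either the only motion or a limit of motions that avoid the contact at almost all times and have vanishing energy. When it holds, the Hopf-Cole transform of the filtering density converges to the cost-to-come in the interior of the state space, and the filter concentrates on the Mortensen estimators. When it fails, there are data for which the Mortensen estimator is unique and the filter converges to a Dirac mass at another point. For the variational inequalities $\dot x+M\partial\varphi(x)\ni f(x)+\sigma\omega$ of this class, the equivalence holds if $M$ is monotone on each subdifferential of $\varphi$, and for symmetric $M$ only then. In dimension three it can fail although all principal minors of $M$ are positive.
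\end{abstract}

\tableofcontents

\section{Introduction}

This paper compares two ways of estimating the state of a nonsmooth system from a perturbed observation. The systems we have in mind contain several unilateral constraints or dry friction contacts, coupled through a matrix that need not be symmetric or positive. The deterministic way, due to Mortensen \cite{Mortensen}, selects the state that explains the observation with disturbances of least energy. The stochastic way computes the conditional law of the state. For smooth dynamics the two agree as the noise intensity $\e$ tends to zero: if $q^\e$ is the unnormalised conditional density, then $-\e\log q^\e$ converges to Mortensen's cost-to-come \cite{Hijab,JB,Fleming}.

Chaintron, Mateos Gonz\'alez, Mertz and Moireau \cite{CMMM} examined this link for the Skorokhod problem on the half-line. They suggested that it may break down for nonsmooth dynamics, because these are not reversible in time. Chaintron, Mertz, Moireau and Zidani \cite{CMMZ} then showed that, for normal reflection in a bounded convex $C^2$ domain, the cost-to-come does govern the large deviations of the filter. This leaves the general question: which nonsmooth dynamics lose the equivalence, and why?

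The question is closely related to the large deviations of processes with discontinuous statistics. The control energy is known to give an upper bound in great generality \cite{DEW}. It is the exact rate under assumptions that make the deterministic dynamics well posed, such as monotonicity \cite{RXZ} or regularity of the Skorokhod map \cite{AD}. For a drift that jumps across a single hyperplane, the exact rate is computed in \cite{BDE,CS}, and it can exceed the control energy when sliding is repulsive; see \cite{BBC} for the Hamilton-Jacobi counterpart. When several discontinuities meet, an exact rate exists for queueing networks \cite{DE,IR}, but it is defined through limits of probabilities or through convergence parameters, and the upper bound of \cite{DEW} is in general not sharp. We are not aware of an earlier necessary and sufficient deterministic condition for its sharpness in arbitrary codimension.

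We prove such a condition for polyhedral dynamics with nondegenerate additive noise, and show that it decides the equivalence (Theorem~\ref{thm:main}). Within this class, irreversibility alone never causes a loss. A loss comes from a contact at which rest is one of several possible motions and cannot be imitated away from the contact. The Mortensen energy lets the state remain at such a contact for free, whereas the noisy system can do so only with exponentially small probability, at least under a suitable load. For variational inequalities with a symmetric matrix the condition is algebraic (Theorem~\ref{thm:vi}). The use of undisturbed motions to study reflected diffusions comes from the theory of their recurrence \cite{BEK,DW,BDH}. The idea of deriving global large deviation bounds from local models comes from \cite{DE,IR}.

Section~\ref{sec:main} describes the dynamics and states the results. Section~\ref{sec:det} collects the deterministic tools. Section~\ref{sec:suff} proves that the condition is sufficient, and Section~\ref{sec:nec} that it is necessary. Section~\ref{sec:vi} treats variational inequalities. The passage from measures to densities is given in the Appendix.

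\section{Main results}\label{sec:main}

Let $0\le d\le n$ and $K:=\{x\in\R^n: x_1,\dots,x_d\ge0\}$. We fix finitely many non-constant affine functions $c_j$ on $\R^n$, with $c_i(x)=x_i$ for $i\le d$. A \emph{cell} is a maximal subset of $K$ on which the sign ($-$, $0$ or $+$) of every $c_j$ is constant. The cell of a point $a$ is relatively open in $a+E_a$, where
\[
E_a:=\{z\in\R^n:\ \nabla c_j\cdot z=0\text{ whenever }c_j(a)=0\}.
\]
Each open cell $\cC$ carries a vector $b_\cC\in\R^n$, and we set $b:=\sum_\cC b_\cC\one_\cC$. Each constraint $i\le d$ carries a direction of reflection $R_i\in\R^n$, and $R$ is the $n\times d$ matrix with these columns. We assume throughout that the upper $d\times d$ block of $R$ is \emph{completely-$\mathcal S$}: each of its principal submatrices maps some vector with positive entries to a vector with positive entries. This is the usual condition for the reflected diffusion to exist, and it is empty if $d=0$.

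With Filippov's convention, the possible reactions at $x\in K$ form the set
\[
G(x):=F(x)+\sum_{i\le d,\ x_i=0}\R_+R_i,\qquad F(x):=\conv\{b_\cC: x\in\overline\cC\}.
\]
The state is an absolutely continuous $K$-valued solution of
\begin{equation}\label{eq:dyn}
\dot x(t)\in f(x(t))+G(x(t))+\sigma\omega(t)\quad\text{a.e.},
\end{equation}
where $\sigma$ is a fixed invertible matrix and the disturbance $\omega$ is square integrable. Solutions need not be unique. The observation is $\dot y=h(x)$ up to a disturbance.

By \emph{data} we mean a bounded Lipschitz drift $f$, a function $h\in C_b^2(\R^n;\R^m)$, a path $y\in C^1(\R_+;\R^m)$, and a Lipschitz initial cost $\psi:K\to\R_+$ with $\min\psi=0$ that grows at least linearly at infinity.

\subsection{Cost-to-come, Mortensen estimator and stochastic filter}

For $x\in C([0,t];K)$, let $I_t(x)$ be the infimum of $\frac12\int_0^t|\omega|^2$ over the $\omega$ for which \eqref{eq:dyn} holds, with $\inf\emptyset=+\infty$. The \emph{cost-to-come} is
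\[
\V(z,t):=\inf_{x(t)=z}\Big[\psi(x(0))+I_t(x)+\frac12\int_0^t|\dot y(s)-h(x(s))|^2\,\dd s\Big].
\]
A \emph{Mortensen estimator} at time $t$ is a minimiser of $\V(\cdot,t)$.

The stochastic model is
\begin{equation}\label{eq:sde}
\dd X_t=(f+b)(X_t)\,\dd t+R\,\dd L_t+\sqrt\e\,\sigma\,\dd B_t,\qquad X_t\in K,
\end{equation}
where $B$ is a Brownian motion and each $L_i$ is continuous, nondecreasing, and increases only when $X_i=0$. When $f+b=0$, there is a weak solution from every starting point, the law of $(X,L)$ is unique, and $X$ is a Markov process \cite{TW}, \cite[Theorem 1.3]{DaiW}. Girsanov's theorem extends this to every bounded measurable drift. By the usual pasting argument, the law of $X$ up to its exit from an open set depends only on the coefficients in that set. By the occupation time formula, $X$ spends zero time on the hyperplanes $\{c_j=0\}$. We write $\PP_z^\e$ for the law started at $z$, and $\PP^\e$ when $X_0$ has a density proportional to $e^{-\psi/\e}$ on $K$.

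As in \cite{JB,CMMM,CMMZ}, we evaluate the filter for the observation $\dd Y=h(X)\dd t+\sqrt\e\,\dd B'$, with $B'$ an independent Brownian motion, along the fixed path $y$. Up to a factor that depends only on $y$, $t$ and $\e$, the Kallianpur-Striebel formula gives the unnormalised filter $q_t^\e$ and the filter $\pi_t^\e$:
\begin{equation}\label{eq:filter}
q^\e_t(A):=\EE^\e\Big[\one_A(X_t)\exp\Big(-\frac1{2\e}\int_0^t|\dot y(s)-h(X_s)|^2\dd s\Big)\Big],\qquad \pi_t^\e:=\frac{q_t^\e}{q_t^\e(K)}.
\end{equation}
On $\inter K\times(0,\infty)$, the measures $q_t^\e$ have a continuous density $q^\e(x,t)$; see the Appendix.

\subsection{A necessary and sufficient condition for the equivalence}

Fix $a\in K$. The \emph{local system} at $a$ is obtained by keeping only the $c_j$ that vanish at $a$ and moving the origin to $a$. Its state space is the tangent cone $K_a$, and its reaction is
\[
G_a(z):=G(a+rz)\quad\text{for all small }r>0,\qquad z\in K_a.
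\]
Up to the order of the coordinates, it is again a system of the above type. It is invariant under dilations and under translations by $E_a$, and $G_a(z)\subset G_a(0)=G(a)$.

A \emph{contact} is a pair $(a,g)$ with $a\in K$ and $g\in G(a)$. We attach to it the inclusion
\begin{equation}\label{eq:contact}
\dot z\in G_a(z)-g+\omega,\qquad z\in K_a.
\end{equation}
Here $-g$ is a constant load which the reaction can balance. A \emph{free motion} is a solution of \eqref{eq:contact} with $\omega=0$. The state of rest $z\equiv0$ is always a free motion.

\begin{definition}
A contact is \emph{determinate} if $z\equiv0$ is the only free motion on $[0,1]$ that starts at $0$. It is \emph{detachable} if, for every $\delta>0$, there is a solution of \eqref{eq:contact} on $[0,1]$ with
\[
\|z\|_\infty\le\delta,\qquad\|\omega\|_{L^2}\le\delta,\qquad z(t)\notin E_a\ \text{ for a.e. }t.
\]
\end{definition}

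\begin{theorem}\label{thm:main}
For the dynamics \eqref{eq:dyn}, the following statements are equivalent.
\begin{description}
\item[$(i)$] Every contact is determinate or detachable.
\item[$(ii)$] For all data and $t>0$, the law of $X$ under $\PP^\e$ satisfies the large deviation principle in $C([0,t];K)$ with speed $1/\e$ and good rate function $\psi(x(0))+I_t(x)$.
\item[$(iii)$] For all data, $-\e\log q^\e\to\V$ locally uniformly on $\inter K\times(0,\infty)$ as $\e\to0$.
\item[$(iv)$] For all data and $t>0$, $\pi_t^\e(U)\to1$ for every neighbourhood $U$ of the set of Mortensen estimators at time $t$.
\end{description}
If $(i)$ fails, there are data and two distinct points $a,a'\in K$ such that, for every $t\ge1$, the only Mortensen estimator is $a$, whereas $\pi_t^\e$ converges weakly to the Dirac mass at $a'$.
\end{theorem}

We say that \emph{the equivalence holds} when these statements are true. Since $(i)$ does not involve $\sigma$, this property does not depend on the covariance of the noise.

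\subsection{The case of variational inequalities}

Let $\varphi$ equal a maximum of finitely many affine functions on $K$, and $+\infty$ outside $K$. Let $M$ be an $n\times n$ matrix whose leading $d\times d$ block is completely-$\mathcal S$. Consider
\begin{equation}\label{eq:vi}
\dot x+M\partial\varphi(x)\ni f(x)+\sigma\omega.
\end{equation}
For invertible $M$, this is the variational inequality
\[
\forall z\in K,\qquad M^{-1}\big(f(x)+\sigma\omega-\dot x\big)\cdot(z-x)\le\varphi(z)-\varphi(x).
\]
If $d=n$ and $\varphi=0$ on $K$, it is the Skorokhod problem with reflection matrix $M$. If $d=0$ and $\varphi(x)=\sum_i|x_i|$, it describes coupled dry friction contacts. To see that \eqref{eq:vi} has the form \eqref{eq:dyn}, choose the $c_j$ so that $\varphi$ is affine on each cell, and set $b_\cC=-M\nabla\varphi|_\cC$ and $R_i=Me_i$. Then $G=-M\partial\varphi$ by \cite[Theorem 25.6]{Rock}.

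\begin{definition}
A \emph{hovering motion} of a contact $(a,g)$ is a free motion defined on all of $\R$ whose distance to $E_a$ is bounded and not identically zero. The contact is \emph{ejective} if it has no hovering motion and some free motion starting at $0$ leaves $E_a$.
\end{definition}

The absence of hovering motions says that rest is, modulo $E_a$, an isolated invariant set in the sense of Conley \cite{Conley}.

\begin{theorem}\label{thm:vi}
Consider the dynamics \eqref{eq:vi}.
\begin{description}
\item[$(a)$] The equivalence holds if and only if no contact is ejective.
\item[$(b)$] The equivalence holds if
\begin{equation}\label{eq:mono}
(\xi-\xi')\cdot M(\xi-\xi')\ge0\qquad\text{for all }a\in K\text{ and }\xi,\xi'\in\partial\varphi(a).
\end{equation}
If $M$ is symmetric, this condition is also necessary.
\item[$(c)$] Let $n=2$, $M_{11},M_{22}>0$ and $\varphi(x)=\varphi_1(x_1)+\varphi_2(x_2)$, where neither $\varphi_i$ is a finite affine function on $\R$. Then the equivalence holds if and only if $\det M\ge0$.
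\item[$(d)$] The equivalence fails for the Skorokhod problem in $\R_+^3$ with
\[
M=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix},
\]
although all principal minors of $M$ are positive.
\end{description}
\end{theorem}

The matrix in $(d)$ and its spiralling motions are due to Bernard and El Kharroubi \cite{BEK}; see also \cite[Section 3]{BDH}.

\begin{remark}
By $(b)$, the equivalence holds whenever $M+M^\top$ is positive semidefinite. This includes the half-line dynamics of \cite{CMMM}. It also includes dynamics without forward uniqueness, such as $\dot x_1=0$, $\dot x_2\in\partial|\cdot|(x_1)$, for which $M$ is skew-symmetric. Non-uniqueness alone therefore does not destroy the equivalence.
\end{remark}

\begin{remark}
Outside the class \eqref{eq:vi}, the equivalence can also be lost at an attracting contact. Take $n=3$, $d=0$ and $b=(-s_1,-s_2,s_1s_2)$, where $s_i$ is the sign of $x_i$. The contact $(0,0)$ is not determinate, because $t\mapsto te_3$ is a free motion. Along free motions, $|z_1|$ and $|z_2|$ decrease at unit speed until they vanish. There is thus no hovering motion, and the contact is not detachable by Proposition~\ref{prop:detach} below. This is the familiar ambiguity of sliding along an intersection of switching surfaces \cite{AS}.
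\end{remark}

\begin{remark}
The proofs use the invertibility of $\sigma$, so they do not cover second order elasto-plastic or impact oscillators with noise in the force only. When $(i)$ fails, we do not identify the small noise limit for general data.
\end{remark}

\section{The deterministic problem}\label{sec:det}

From now on $C$ denotes a constant that may change from line to line, and $\Osc(w,J):=\sup_{s,t\in J}|w(t)-w(s)|$.

\subsection{Paths driven by a continuous input}

Let $w$ be continuous on an interval. A continuous $K$-valued path $x$ is \emph{driven by $w$} if
\[
x(t)-x(s)=w(t)-w(s)+\int_s^t\beta(r)\,\dd r+R\,(l(t)-l(s)),\qquad s\le t,
\]
where $\beta(r)\in F(x(r))$ a.e., and each $l_i$ is continuous and nondecreasing with $\int x_i\,\dd l_i=0$. Thus $X$ is driven by $\int f(X)\dd s+\sqrt\e\sigma B$.

We use two known properties of completely-$\mathcal S$ matrices. First, the class is stable under transposition \cite{RW}, \cite[Proposition 1.1]{DaiW}. So for each nonempty $S\subset\{1,\dots,d\}$,
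\begin{equation}\label{eq:T}
\text{there are }p_i>0\ (i\in S)\text{ such that }\sum_{i\in S}p_iR_{ij}>0\text{ for all }j\in S.
\end{equation}
Second, in the Skorokhod problem in an orthant, the oscillations of the solution and of $l$ on any interval are bounded by a constant times the oscillation of the input \cite{BEK}, \cite[Lemma 4.3]{DaiW}. Applied to the first $d$ coordinates of $w+\int\beta$, this gives, for every interval $J$,
\begin{equation}\label{eq:osc}
\Osc(x,J)+\Osc(l,J)\le C\big(|J|+\Osc(w,J)\big).
\end{equation}
If $w$ is absolutely continuous, then so are $x$ and $l$, and $\dot x\in\dot w+G(x)$ and $|\dot x|\le C(1+|\dot w|)$ a.e. Conversely, a solution of $\dot x\in\dot w+G(x)$ is driven by $w$. This follows by measurable selection, since \eqref{eq:T} gives $|\lambda|\le C|R\lambda|$ for $\lambda\in\R^d_+$. Finally, a straight segment in $K$ run at velocity $v$ solves \eqref{eq:dyn} with $l$ constant and $|\omega|\le C(1+|v|)$.

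\begin{lemma}[Compactness]\label{lem:compact}
Let $x^k$ be driven by $w^k$ on $[0,T]$. If $x^k(0)$ is bounded and $w^k\to w$ uniformly, then a subsequence of $x^k$ converges uniformly to a path driven by $w$.
\end{lemma}

\begin{proof}
Normalise $l^k(0)=0$. By \eqref{eq:osc} and the Arzel\`a-Ascoli theorem, along a subsequence $(x^k,l^k)\to(x,l)$ uniformly and $\beta^k\rightharpoonup\beta$ weakly in $L^2$. For each $t$ we have $F(x^k(t))\subset F(x(t))$ for large $k$. Since $F(x(t))$ is closed and convex, Mazur's lemma gives $\beta(t)\in F(x(t))$ a.e. If $x_i>0$ on a compact interval, then $l^k_i$ is constant there for large $k$, and hence so is $l_i$.
\end{proof}

Set $\mu:=1+\max_\cC|b_\cC|$, $C_1:=\mu(\sqrt n+1)$ and $\mathbf e:=(1,\dots,1)$.

\begin{lemma}[Steering]\label{lem:steer}
Let $s>0$ and let $D\subset K$ be compact. There is $\eta>0$ with the following property. If $z,z'\in D$ and $w$ is uniformly within $\eta$ of
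\[
w_*(r):=r\Big(\frac{z'-z}s+\mu\mathbf e\Big),\qquad0\le r\le s,
\]
then every path from $z$ driven by $w$ satisfies $|x(r)-z-\frac rs(z'-z)|<2C_1s$ on $[0,s]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compact}, it is enough to prove the bound $C_1s$ when $w=w_*$. This bound holds if $l$ is constant.

For a short initial time, only the constraints with $z_i=0$ can be active, and for these $\dot w_i+\beta_i\ge1$. At almost every such time, the set $S$ of active constraints satisfies $\dot x_i=0$ for $i\in S$ and $\dot l_j=0$ for $j\notin S$. Hence $\sum_{j\in S}R_{ij}\dot l_j\le-1$ for all $i\in S$. By \eqref{eq:T}, $S$ is empty. So $l$ is initially constant. As long as it is constant, $x_i(r)\ge r$ for all $i\le d$. Therefore it is constant on $[0,s]$.
\end{proof}

\subsection{Detachable contacts and hovering motions}

Fix a contact $(a,g)$ and write $\rho(z):=\dist(z,E_a)$. In the local system, a path \emph{perturbed by $w$} is a path driven by $t\mapsto w(t)-tg$. If $z$ is perturbed by $w$, then $z(r\,\cdot)/r$ is perturbed by $w(r\,\cdot)/r$. Free motions have a common Lipschitz constant. The next lemma is uniform in the starting point.

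\begin{lemma}[Shadowing]\label{lem:shadow}
For every $\kappa>0$ there is $\eta\in(0,1]$ such that every path on $[0,1]$ perturbed by some $w$ with $\Osc(w,[0,1])\le\eta$ is uniformly within $\kappa$ of a free motion.
\end{lemma}

\begin{proof}
Otherwise there are paths $z^k$, with perturbations of vanishing oscillation, at distance more than $\kappa$ from all free motions. In the local system the $c_j$ are linear. Along a subsequence, $z^k-z^k(0)\to\zeta$, $l^k\to l$, $\beta^k\rightharpoonup\beta$, and each $c_j(z^k(0))$ converges in $[-\infty,+\infty]$. The range of a linear map is closed, so we can choose points $u^k=z^k(0)+o(1)$ at which every $c_j$ with a finite limit equals that limit.

For large $k$, the signs of $c_j(u^k+\zeta(t))$ do not depend on $k$. Whenever such a sign is nonzero, it is also the sign of $c_j(z^{k'})$ near $t$ for all large $k'$. The proof of Lemma~\ref{lem:compact} then shows that $u^k+\zeta$ is a free motion. Its distance to $z^k$ tends to $0$, a contradiction.
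\end{proof}

A \emph{chain} is a finite sequence of solutions of \eqref{eq:contact} on compact intervals, each lying outside $E_a$ at almost all times, with total duration $T>0$. Its \emph{gaps} are the distances from the end of each piece to the start of the next. It is a \emph{$\kappa$-chain} if the supremum of $|z|$, the total of $\int|\omega|^2$, and the sum of the gaps are each at most $\kappa T$.

\begin{lemma}[Gluing]\label{lem:glue}
If a $\kappa$-chain exists for every $\kappa>0$, then the contact is detachable.
\end{lemma}

\begin{proof}
Two distinct points $z,z'\in K_a$ are joined in $K_a$ by a broken line of length at most $2|z-z'|$ that meets $E_a$ in finitely many points: it suffices to move the midpoint slightly off $E_a$. Run at unit speed, this line solves \eqref{eq:contact} with $|\omega|\le C$. Filling all the gaps in this way gives a solution on an interval $[0,T']$ with $T'\ge T$. The path $z(T'\cdot)/T'$ on $[0,1]$ then satisfies $\|z\|_\infty\le3\kappa$ and $\|\omega\|_{L^2}^2\le C\kappa$.
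\end{proof}

Let $\Sigma:=G(a)\cap(g+E_a)$. A free motion that stays in $E_a$ has its velocity in $\Sigma-g$. The polyhedron $\Sigma$ is bounded: apply \eqref{eq:T} to the constraints active at $a$, whose coordinates vanish on $E_a$.

\begin{proposition}\label{prop:detach}
\begin{description}
\item[$(1)$] The set of $g'\in\Sigma$ for which $(a,g')$ is detachable is convex.
\item[$(2)$] If $\Sigma=\{g\}$ and there is a hovering motion, then $(a,g)$ is detachable.
\item[$(3)$] If $(a,g)$ is detachable, then there is a hovering motion.
\end{description}
\end{proposition}

\begin{proof}
$(1)$ Replacing $g$ by another point of $\Sigma$ does not change $\Sigma$. So let $g=\theta g_1+(1-\theta)g_2$, where $0<\theta<1$, $g_1,g_2\in\Sigma$, and $(a,g_1)$, $(a,g_2)$ are detachable. Take corresponding paths $z^1,z^2$ for a given $\delta$. Since $g_i-g\in E_a$, the paths
\[
z^1(t)+t(g_1-g),\quad t\le\theta,\qquad\text{and}\qquad z^2(t)+\theta(g_1-g)+t(g_2-g),\quad t\le1-\theta,
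\]
solve \eqref{eq:contact} for $g$, with the same disturbances. Each ends within $2\delta$ of the start of the other. Alternating them $k$ times gives a chain of duration $k$ that is bounded independently of $k$. Its total $\int|\omega|^2$ is at most $2k\delta^2$, and its gaps sum to at most $4k\delta$. Lemma~\ref{lem:glue} applies.

$(2)$ Consider a maximal open interval on which the hovering motion is outside $E_a$. If this interval is bounded, the motion starts and ends in $E_a$, and we may concatenate its translates along $E_a$. Whether it is bounded or not, we obtain free motions on arbitrarily long intervals $[0,T]$ that are outside $E_a$ a.e.\ and satisfy $\rho\le C$. After a translation, $|z(0)|\le C$. By Lemma~\ref{lem:compact}, a subsequence of the paths $z(T\cdot)/T$ converges to a free motion from $0$ that stays in $E_a$. Since $\Sigma=\{g\}$, this limit is $0$.

$(3)$ We use a doubling argument in the manner of \cite{PQS}. Take $(z,\omega)$ as in the definition of detachability, with $\delta<1/36$. Extend $\omega$ by $0$ and put $T:=\delta^{-1/2}$. By the Hardy-Littlewood maximal inequality, there is $s_0\in[\frac13,\frac23]$ with $r_0:=\rho(z(s_0))>0$ and
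\[
\int_{s_0-u}^{s_0+u}|\omega|\le20\,\delta u\qquad\text{for all }u>0.
\]
If $\rho(z)$ takes the value $2r_j$ on $J_j:=[s_j-Tr_j,s_j+Tr_j]$, let $s_{j+1}$ be such a time and set $r_{j+1}:=2r_j$. Then $|s_j-s_0|\le Tr_j\le\sqrt\delta$, so $J_j\subset[0,1]$. The construction stops, because $\rho(z)\le\delta$. At the last index, $\rho(z)\le2r_j$ on $J_j$ and $\int_{J_j}|\omega|\le40\sqrt\delta\,r_j$.

The path $z(s_j+r_j\,\cdot)/r_j$ on $[-T,T]$ therefore has $\rho=1$ at time $0$ and $\rho\le2$ throughout. Its perturbation has oscillation at most $40\sqrt\delta$. Translate it along $E_a$ so that it has norm $1$ at time $0$, and let $\delta\to0$. Lemma~\ref{lem:compact} and a diagonal argument give a hovering motion.
\end{proof}

\section{The small noise limit under the contact condition}\label{sec:suff}

\subsection{An upper bound for all dynamics}

The following standard bound does not require condition $(i)$.

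\begin{lemma}\label{lem:upper}
The function $\psi(x(0))+I_t(x)$ has compact sublevel sets, and the law of $X$ under $\PP^\e$ satisfies the large deviation upper bound with this rate.
\end{lemma}

\begin{proof}
By Schilder's theorem and Laplace's method, $(X_0,\sqrt\e B)$ satisfies the large deviation principle with good rate $\psi(x_0)+\frac12\int_0^t|\dot w|^2$. Say that $x$ corresponds to $(x_0,w)$ if it starts at $x_0$ and is driven by $\int f(x)+\sigma w$. Since $f$ is bounded and continuous, Lemma~\ref{lem:compact} has two consequences. The paths corresponding to a compact set of pairs form a compact set, which proves the first claim. The pairs corresponding to some element of a closed set of paths form a closed set, which proves the second.
\end{proof}

\subsection{From contacts to trajectories}

For $x\in C([s,t];K)$, define
\[
\Lambda(x):=-\lim_{\delta\downarrow0}\ \liminf_{\e\to0,\ z\to x(s)}\ \e\log\PP_z^\e\Big(\sup_{r\le t-s}|X_r-x(s+r)|<\delta\Big)\in[0,+\infty],
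\]
where $z$ ranges over $K$ and may equal $x(s)$. By the Markov property, $\Lambda$ is subadditive under concatenation: one uses for the first piece a tube so narrow that the bound for the second piece holds from all its endpoints. By inclusion of tubes, $\Lambda$ is lower semicontinuous for uniform convergence among paths with the same starting point. Restricting a path to an initial interval does not increase $\Lambda$.

Let $\QQ_z^\e$ be the law of \eqref{eq:sde} with $f$ replaced by a constant $\tilde f$. Let $A$ be an event depending on times in $[0,\tau]$, on which the path stays in a region where $\frac12|\sigma^{-1}(\tilde f-f)|^2\le\gamma$. For $\alpha>0$, the Girsanov density stopped on leaving this region has a moment of order $1+\alpha$ at most $\exp(\alpha(1+\alpha)\gamma\tau/\e)$. H\"older's inequality gives
\begin{equation}\label{eq:girsanov}
\e\log\PP_z^\e(A)\ge\Big(1+\frac1\alpha\Big)\,\e\log\QQ_z^\e(A)-(1+\alpha)\gamma\tau.
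\end{equation}

\begin{lemma}\label{lem:crude}
For every $K$-valued $H^1$ path, $\Lambda(x)\le C\int(1+|\dot x|^2)$.
\end{lemma}

\begin{proof}
By polygonal interpolation, subadditivity and lower semicontinuity, it suffices to treat a segment with velocity $v$ on $[0,\tau]$. Divide $[0,\tau]$ into steps of length $s$. Suppose that at time $js$ the process is at a point $z$ within $2C_1s$ of $x(js)$. Put $z':=x((j+1)s)$ and $\tilde f:=(z'-z)/s+\mu\mathbf e$, so that $|\tilde f|\le|v|+C$.

By Lemma~\ref{lem:steer}, with $\QQ_z^\e$-probability tending to $1$ uniformly in $z$, the process stays within $4C_1s$ of $x$ during the step and ends within $2C_1s$ of $z'$. By \eqref{eq:girsanov}, this event has $\PP_z^\e$-probability at least $\exp(-Cs(1+|v|^2)/\e)$ for small $\e$, with $C$ independent of $s$. Multiply these bounds, and take $s$ so small that $4C_1s<\delta$.
\end{proof}

The \emph{contact diffusion} of $(a,g)$, denoted by $Z$, is the process \eqref{eq:sde} for the local system at $a$ with $f\equiv-g$. We call the contact \emph{costless} if, for this process, the zero path on $[0,1]$ has $\Lambda=0$.

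\begin{proposition}\label{prop:global}
Let $\dot x=f(x)+g(t)+\sigma\omega$ a.e.\ on $[0,T]$, with $g(t)\in G(x(t))$ and $\omega\in L^2$. If $(x(t),g(t))$ is costless for a.e.\ $t$, then $\Lambda(x)\le\frac12\int_0^T|\omega|^2$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$. The derivative of $c_j\circ x$ vanishes a.e.\ on its zero set. So almost every $t$ is a Lebesgue point of $|\omega|^2$ at which the hypotheses hold and, with $a:=x(t)$,
\[
v:=\dot x(t)\in E_a,\qquad|v|\le C(1+|\omega(t)|).
\]
Fix such a $t$ and take $\tilde f:=v-g(t)$. Under $\QQ_z^\e$, the process $X_s-a-sv$ evolves as the contact diffusion of $(a,g(t))$ as long as $X$ stays near $a$. Moreover $\tilde f-f(a)=\sigma\omega(t)$. Since the contact is costless, we may let $\e\to0$ and then $\alpha\to0$ in \eqref{eq:girsanov}. For all small $r$, the tangent segment $s\mapsto a+sv$, $s\le r$, thus has $\Lambda\le r(\frac12|\omega(t)|^2+\eta)$.

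On $[t,t+r]$, replace $x$ by this tangent segment for a time $(1-\eta)r$, followed by the straight segment to $x(t+r)$. The velocity of the second segment tends to $v$ as $r\to0$. By Lemma~\ref{lem:crude}, for all small $r$ the new piece is within $\eta$ of $x$ and has
\[
\Lambda\le\int_t^{t+r}\Big[\frac12|\omega|^2+C\eta(1+|\omega|^2)\Big].
\]
By Vitali's covering theorem, there are finitely many disjoint intervals of this kind whose complement $U$ satisfies $\int_U(1+|\dot x|^2)\le\eta$. Make the replacement on these intervals and apply Lemma~\ref{lem:crude} on the components of $U$. The resulting path starts at $x(0)$, is within $\eta$ of $x$, and has $\Lambda\le\frac12\int_0^T|\omega|^2+O(\eta)$. We conclude by lower semicontinuity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: sufficiency}

Assume $(i)$. We show that every contact $(a,g)$ is costless, by downward induction on $\dim E_a$.

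If the contact is determinate, Lemma~\ref{lem:compact} shows that $Z$ tends to $0$ in probability as $\e\to0$ and $Z_0\to0$. So the contact is costless. This covers the case $\dim E_a=n$, in which $G_a\equiv\{g\}$.

Suppose that the contact is detachable, and take $(z,\omega)$ as in the definition. Whenever $z(t)\notin E_a$, the local system of $G_a$ at $z(t)$ is the local system of $G$ at $a+rz(t)$ for small $r$. The direction space of the latter contains $E_a+\R z(t)$, so its contacts are costless by induction. Proposition~\ref{prop:global}, applied to the local system at $a$ with $f\equiv-g$, gives $\Lambda(z)\le C\delta^2$. Now precede $z$ by the unit speed segment from $0$ to $z(0)$, and stop at time $1$. This path starts at $0$, has norm at most $\delta$, and has $\Lambda\le C\delta$ for $\delta\le1$. Letting $\delta\to0$ shows that the contact is costless.

Proposition~\ref{prop:global} now gives $\Lambda\le I_t$ for every $f$. For each neighbourhood $U$ of $x(0)$, we also have $\liminf\e\log\PP^\e(X_0\in U)\ge-\psi(x(0))$. Together these give the large deviation lower bound, and $(ii)$ follows from Lemma~\ref{lem:upper}.

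Assume next $(ii)$. The integral in \eqref{eq:filter} is a bounded continuous functional of the path. By Varadhan's lemma, for open $U$ and closed $A$ in $K$,
\begin{equation}\label{eq:ldq}
\liminf_{\e\to0}\e\log q_t^\e(U)\ge-\inf_U\V(\cdot,t),\qquad\limsup_{\e\to0}\e\log q_t^\e(A)\le-\inf_A\V(\cdot,t).
\end{equation}
Since $\V(\cdot,t)$ has compact sublevel sets, $(iv)$ follows. Statement $(iii)$ follows from Lemma~\ref{lem:density}. \qed

\section{Lost equivalence when the contact condition fails}\label{sec:nec}

\subsection{An exponential estimate for the contact diffusion}

\begin{proposition}\label{prop:eject}
If $(i)$ fails, there are a contact and constants $\delta,c>0$ such that, for all small $\e$, the contact diffusion satisfies
\[
\sup_{z\in K_a}\PP_z^\e\Big(\sup_{t\le1}|Z_t|\le\delta\Big)\le e^{-c/\e}.
\]
\end{proposition}

Because the contact is not detachable, the diffusion can imitate rest only by coming back to a thin layer around $E_a$ at a positive frequency. We shall see that each return has a fixed chance of ejecting it for good, or of pushing it irreversibly in a fixed direction.

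\begin{proof}
Take a contact $(a,g)$ that is neither determinate nor detachable. There are two cases.
\begin{description}
\item[Case I: $\Sigma=\{g\}$.] Some free motion from $0$ leaves $E_a$, since the contact is not determinate. By Proposition~\ref{prop:detach}$(2)$, there is no hovering motion.
\item[Case II: $\Sigma\ne\{g\}$.] By Proposition~\ref{prop:detach}$(1)$, some vertex of $\Sigma$ gives a contact that is not detachable. We replace $g$ by this vertex.
\end{description}
If $Z$ has noise level $\e_0$, then $Z_{T\cdot}/T$ is the contact diffusion with noise level $\e_0/T$. It therefore suffices to find $\e_0,\delta,c>0$ such that, for all large integers $N$,
\begin{equation}\label{eq:goal}
\sup_z\PP^{\e_0}_z(\mathcal T_N)\le e^{-cN},\qquad\mathcal T_N:=\Big\{\sup_{t\le N}|Z_t|\le\delta N\Big\}.
\end{equation}
Write $W:=\sqrt{\e_0}\sigma B$ and $\PP_z:=\PP_z^{\e_0}$.

\paragraph{Step 1: frequent returns.}
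By Lemma~\ref{lem:glue}, there is $\kappa\in(0,1]$ for which no $\kappa$-chain exists. Let $\eta$ be given by Lemma~\ref{lem:shadow} for the accuracy $\kappa/8$. Choose $D$ so that $D-2$ bounds the speed of free motions. Set $O_k:=\Osc(W,[k,k+1])$. Call an integer $k$ a \emph{return} if $\rho(Z_k)\le D$, and define
\[
\nu_N:=\#\{\text{returns }k<N\},\qquad\Xi_N:=\sum_{k<N}(1+O_k)\one_{\{O_k>\eta\}}.
\]
If $k$ is not a return and $O_k\le\eta$, then on $[k,k+1]$ the path $Z$ is within $\kappa/8$ of a free motion, and this motion avoids $E_a$. Take these free motions in order, for $k<N$. Their total duration is at least $N-\nu_N-\Xi_N$. By \eqref{eq:osc}, their gaps sum to at most $\kappa N/4+C_2(\nu_N+\Xi_N)$, where $C_2$ depends only on the contact. If $\delta\le\kappa/4$, then on $\mathcal T_N$ they lie in the ball of radius $\kappa N/2$.

Put $c_1:=\min(1/4,\kappa/(8C_2))$. If $\nu_N+\Xi_N\le2c_1N$ held at some point of $\mathcal T_N$, these motions would form a $\kappa$-chain. Hence $\nu_N+\Xi_N>2c_1N$ on $\mathcal T_N$.

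The terms of $\Xi_N$ are independent and identically distributed, and the expectation of their exponential tends to $1$ as $\e_0\to0$. Fix $\e_0$ so that this expectation is at most $e^{c_1/2}$. Chebyshev's inequality gives
\begin{equation}\label{eq:step1}
\PP_z(\mathcal T_N)\le e^{-c_1N/2}+\PP_z(\mathcal T_N,\ \nu_N\ge c_1N).
\end{equation}

\paragraph{Step 2: accessibility.}
For every nonempty open $U\subset\inter K_a$,
\begin{equation}\label{eq:access}
p_U:=\inf_{z\in K_a,\ |z|\le D}\PP_z\big(Z_t\in U\text{ for all }t\in[\tfrac12,1]\big)>0.
\end{equation}
Indeed, choose $z'\in U$ and $s\le\frac12$ such that $U$ contains the ball of radius $4C_1s$ around $z'$. With probability bounded below uniformly in $z$, the input $W_r-rg$ is close enough to $w_*$ on $[0,s]$ for Lemma~\ref{lem:steer} to apply. Then $|Z_s-z'|<2C_1s$. In the larger ball there is no reflection and the drift is bounded. By Girsanov's theorem, the process stays there until time $1$ with probability bounded below.

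By invariance under translations along $E_a$, we can use \eqref{eq:access} after each return.

\paragraph{Step 3: conclusion in Case I.}
We first establish a deterministic statement.

\medskip\noindent\textbf{Claim.} \emph{There is $T\ge2$ with the following property. Let $z$ be perturbed by $w$ on $[-T,T]$, with $\Osc(w,[-T,T])\le1/T$. Suppose that $\rho(z)\le1$ on $[-T,0]$ and $\rho(z(0))=1$. Then $\rho(z)$ reaches $2$ by time $T$, and stays above $1/T$ from time $0$ until it does.}
\medskip

Otherwise, for each integer $T\ge2$ there are such a path and a time $s_T\in[0,T]$ with $\rho(z)\le2$ on $[-T,s_T]$, where either $s_T=T$ or $\rho(z(s_T))=1/T$. Translate these paths so that $|z(0)|=1$. Along a subsequence, $s_T\to s\in[0,\infty]$ and the paths converge locally uniformly to a free motion. This motion has $\rho=1$ at time $0$ and $\rho\le2$ before time $s$. If $s<\infty$, it lies in $E_a$ at time $s$, and we keep it constant afterwards. In either case we obtain a hovering motion, which is excluded. This proves the Claim.

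Take a free motion that starts at $0$ and leaves $E_a$, and extend it by $0$ in the past. After a dilation and a time shift, we get a free motion $\zeta$ on $(-\infty,0]$ with $\rho(\zeta)\le1=\rho(\zeta(0))$. For $r>0$, let
\[
U_r:=\{z\in\inter K_a:\ |z-r\zeta(0)|<1,\ \rho(z)>r\}.
\]
This open set is nonempty, because $\inter K_a$ is dense in $K_a$ and $\rho(r'\zeta(0))=r'$ for all $r'>0$.

Start $Z$ at a point $z\in U_r$, and put $r_0:=\rho(z)$. We give $Z$ an artificial past: the motion $r\zeta(\cdot/r)$, shifted to end at time $-1$, followed by the segment from $r\zeta(0)$ to $z$. Along this past, $\rho\le r_0$ by convexity. Its perturbation has oscillation at most a constant $C_3$ independent of $r$. Fix $r>\max(DT,2C_3T)$ so large that the event
\[
\Omega_r:=\Big\{|W_t|\le\frac{r+t}{12T^2}\ \text{ for all }t\ge0\Big\}
\]
has probability at least $\frac12$.

Let $r_j:=2^jr_0$, and let $\tau_j$ be the first nonnegative time at which $\rho(Z)=r_j$. We show by induction that $\tau_j\le Tr_j$ on $\Omega_r$. This holds for $\tau_0=0$. If it holds for $j$, the oscillation of the perturbation on $(-\infty,\tau_j+Tr_j]$ is at most
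\[
C_3+\frac{2(r+2Tr_j)}{12T^2}\le\frac{r_j}T.
\]
Moreover $\rho\le r_j$ before $\tau_j$. The Claim, applied at scale $r_j$, gives $\tau_{j+1}\le\tau_j+Tr_j\le Tr_{j+1}$. It also gives $\rho(Z)>r_j/T>D$ on $[\tau_j,\tau_{j+1}]$. Since $Z$ is continuous, $\tau_j\to\infty$. So on $\Omega_r$ we have $\rho(Z_t)>D$ for all $t\ge0$.

By \eqref{eq:access} and the Markov property, each return is the last one with conditional probability at least $p_{U_r}/2$. Therefore
\[
\PP_z(\nu_N\ge c_1N)\le(1-p_{U_r}/2)^{c_1N-1}
\]
for all $z\in K_a$. With \eqref{eq:step1}, this proves \eqref{eq:goal}.

\paragraph{Step 4: conclusion in Case II.}
Since $g$ is a vertex of $\Sigma\ne\{g\}$, it is not in the relative interior of $G(a)$. So there is a vector $p$ such that $g'\mapsto p\cdot(g'-g)$ is nonnegative and not identically zero on $G(a)$. Consider the numbers $p\cdot(b_\cC-g)$ and $p\cdot R_i$, for the open cells and the constraints of the local system. They are all nonnegative, and at least one is positive. In particular, the process
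\[
A_t:=p\cdot(Z_t-Z_0-W_t)=\sum_\cC p\cdot(b_\cC-g)\int_0^t\one_\cC(Z_s)\,\dd s+\sum_i(p\cdot R_i)\,L_i(t)
\]
is nondecreasing.

We claim that, uniformly for $|Z_0|\le D$, the variable $A_1$ exceeds a positive constant with probability bounded below. If $p\cdot(b_\cC-g)>0$ for some $\cC$, apply \eqref{eq:access} with $U=\cC$. Otherwise $p\cdot R_i>0$ for some $i$. Consider the event that $W_t-W_{1/2}$ stays within $1$ of $-\mu'(t-\frac12)e_i$ on $[\frac12,1]$, where $\mu':=6+\mu+|g|$. Choose $U$ on which $z_i<1$ and the other constrained coordinates are so large that, by \eqref{eq:osc}, they stay positive on this event when $Z_{1/2}\in U$. Then the nonnegativity of the $i$-th coordinate of $Z_1$ forces $R_{ii}(L_i(1)-L_i(\frac12))\ge1$. This proves the claim.

There is thus $c_2>0$ such that the conditional expectation of $e^{-(A_{k+1}-A_k)}$, given the past at time $k$, is at most $e^{-c_2}$ whenever $k$ is a return. It is at most $1$ for the other $k$. Hence $\EE_z\exp(c_2\nu_N-A_N)\le1$. With $c_3:=c_1c_2/2$, we get
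\[
\PP_z(\nu_N\ge c_1N,\ A_N\le c_3N)\le e^{-c_3N}.
\]
Finally, decrease $\delta$ so that $4|p|\delta\le c_3$; no earlier constant depends on $\delta$. On $\mathcal T_N$, the inequality $A_N>c_3N$ then forces $|p\cdot W_N|>c_3N/2$. This has exponentially small probability. With \eqref{eq:step1}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: necessity}

Assume that $(i)$ fails, and take $(a,g)$ and $\delta$ from Proposition~\ref{prop:eject}. Pick $a'\ne a$ in an open cell $\cC$. Choose $f$ equal to $-g$ near $a$ and to $-b_\cC$ near $a'$. Choose $h$ vanishing exactly at $a$ and $a'$, and set
\[
y\equiv0,\qquad\psi(x):=\min\big(|x-a|,\ \theta+|x-a'|\big),
\]
where $\theta>0$ is fixed below. Decrease $\delta$ so that $X-a$ evolves as the contact diffusion while $|X-a|<2\delta$.

The constant path $a$ has zero cost. Any path of zero cost starts at $a$ and remains in the zero set of $h$, so it is this constant path. The infimum defining $\V$ is attained, by Lemma~\ref{lem:upper}. Hence $\V(a,t)=0$, and $a$ is the only Mortensen estimator for every $t>0$.

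Let $m_t^\e$ and $\tilde m_t^\e$ be defined as $q_t^\e$, but with the initial measures $e^{-|x-a|/\e}\dd x$ and $e^{-|x-a'|/\e}\dd x$ on $K$. They do not depend on $\theta$. Up to a factor between $\frac12$ and $1$, and a normalising constant $e^{o(1)/\e}$, the measure $q_t^\e$ is
\begin{equation}\label{eq:split}
m_t^\e+e^{-\theta/\e}\,\tilde m_t^\e.
\end{equation}

The paths with $\sup_{s\le1}|X_s-a|\le\delta$ contribute an exponentially small amount to $m_1^\e(K)$, by Proposition~\ref{prop:eject}. So do those with $\sup_{s\le1}|X_s-a|\ge\delta$, by Lemma~\ref{lem:upper} and the upper bound in Varadhan's lemma. Indeed, on this closed set $|x(0)-a|+I_1(x)+\frac12\int_0^1|h(x)|^2$ has a positive minimum. We can thus fix $\theta>0$ such that, for small $\e$,
\[
m_t^\e(K)\le m_1^\e(K)\le e^{-2\theta/\e},\qquad t\ge1.
\]
Near $a'$ the process is a Brownian motion without drift, and $h(a')=0$. Hence $\e\log\tilde m_t^\e(K)\to0$. By the same upper bound, the mass of $\tilde m_t^\e$ outside any neighbourhood of $a'$ is exponentially small. It follows from \eqref{eq:split} that $\pi_t^\e$ converges to the Dirac mass at $a'$ for every $t\ge1$. So $(iv)$ fails, and the last assertion of the theorem is proved.

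We have also shown that $\e\log q_1^\e(K)\to-\theta$. By Lemma~\ref{lem:density}, $\V(\cdot,1)$ is continuous, so it is less than $\theta/2$ on some closed ball in $\inter K$ near $a$. Statement $(iii)$ would give $\liminf\e\log q_1^\e(K)\ge-\theta/2$. So $(iii)$ fails too. Since $(ii)$ implies $(iv)$, the proof of Theorem~\ref{thm:main} is complete. \qed

\section{Explicit criteria -- Proof of Theorem \ref{thm:vi}}\label{sec:vi}

For $a\in K$, let $P:=\partial\varphi(a)$ and $\cN:=\operatorname{span}(P-P)$. The polyhedron $P$ contains no line, because its recession cone is the normal cone of $K$ at $a$. Since $\varphi$ is affine on the cell of $a$, we have $E_a\subset\cN^\perp$. For small $z$,
\[
\varphi(a+z)=\varphi(a)+\sup_{\xi\in P}\xi\cdot z,
\]
and $\partial\varphi(a+z)$ is the face of $P$ on which the supremum is attained.

Given a contact $g=-Mp$ with $p\in P$, define on $K_a$
\[
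\phi(z):=\max_{\xi\in P}(\xi-p)\cdot z\ge0.
\]
Free motions are the solutions of $\dot z=-M(\xi-p)$, where $\xi=\xi(t)$ attains the maximum in $\phi(z(t))$. In particular, every zero of $\phi$ is a constant free motion.

\paragraph{Proof of $(a)$.}
An ejective contact is not determinate, and it is not detachable by Proposition~\ref{prop:detach}$(3)$.

For the converse, we first show that every contact with $\Sigma\neq\{g\}$ is detachable. By Proposition~\ref{prop:detach}$(1)$, we may assume that $g=-Mp$ is a vertex of $\Sigma$. Then $g\notin\ri G(a)=-M\ri P$, so $p\notin\ri P$. There is therefore $z$ such that $\xi\mapsto(\xi-p)\cdot z$ is nonpositive and not identically zero on $P$. This means that $z\in K_a$, $\phi(z)=0$ and $z\notin\cN^\perp$. The small positive multiples of $z$ are constant free motions outside $E_a$, so the contact is detachable.

A contact that is neither determinate nor detachable thus has $\Sigma=\{g\}$. It is then ejective, as in Case I of Proposition~\ref{prop:eject}.

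\paragraph{Proof of $(b)$.}
Along a free motion, the Lipschitz function $s\mapsto\phi(z(s))-(\xi(t)-p)\cdot z(s)$ is minimal at $s=t$. Hence, for a.e.\ $t$,
\[
\frac{\dd}{\dd t}\phi(z)=(\xi-p)\cdot\dot z=-(\xi-p)\cdot M(\xi-p).
\]
Under \eqref{eq:mono}, a free motion from $0$ therefore stays in $\{\phi=0\}$. If it reaches a point outside $E_a$, that point is a constant hovering motion. So no contact is ejective.

Now let $M$ be symmetric, and suppose that \eqref{eq:mono} fails. Among the points $a$ at which the quadratic form of $M$ takes a negative value on $\cN$, choose one with $\dim P$ minimal. The form is then nondegenerate on $\cN$. Indeed, suppose that a nonzero $k\in\cN$ were $M$-orthogonal to $\cN$. Since $P$ contains no line, some facet of $P$ is not parallel to $k$. The form takes the same values on the direction space of this facet as on $\cN$. The facet is a subdifferential of $\varphi$, which contradicts minimality.

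We have $\partial\varphi=P$ near $a$ in $a+\cN^\perp$. Moving $a$ to a generic point of this set, we may assume that $E_a=\cN^\perp$. Take $p\in\ri P$ and $g=-Mp$. Then $\phi\ge c\rho$ for some $c>0$. We show that $(a,g)$ is ejective.

First, $\lambda\cdot M\lambda>0$ for every nonzero $\lambda\ge0$ supported in $\{1,\dots,d\}$. Otherwise, a minimiser of the form over the unit simplex of such vectors would satisfy $(M\lambda)_i\le0$ on its support, which contradicts \eqref{eq:T}. Consequently $\xi\mapsto(\xi-p)\cdot M(\xi-p)$ is coercive on $P$. It takes negative values near $p$, so it has a negative minimum, attained at some $\xi$. Put $v:=-M(\xi-p)$. The optimality condition reads $v\cdot(\xi'-\xi)\le0$ for all $\xi'\in P$, so $t\mapsto tv$ is a free motion. It leaves $E_a$, because $(\xi-p)\cdot v>0$.

Second, let $\Pi$ be the orthogonal projection onto $\cN$. The operator $\hat M:=\Pi M|_\cN$ is symmetric and invertible. Set $Q(z):=-\frac12\Pi z\cdot\hat M^{-1}\Pi z$. Along a free motion,
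\[
\frac{\dd}{\dd t}Q(z)=(\xi-p)\cdot z=\phi(z)\ge c\rho(z).
\]
Along a hovering motion $Q$ is bounded, so $\rho(z)$ is integrable on $\R$. Being Lipschitz, it tends to $0$ at $\pm\infty$, and so does $Q(z)$. Then $\int_\R\rho(z)=0$, a contradiction. So there is no hovering motion.

\paragraph{Proof of $(c)$.}
Multiplying $\varphi_2$ by $\theta>0$ and dividing the second column of $M$ by $\theta$ changes neither the dynamics nor the sign of $\det M$. If $M_{12}M_{21}\le0$, then $\det M>0$, and a suitable $\theta$ makes $M+M^\top$ positive definite. The equivalence then holds by $(b)$. If $M_{12}M_{21}>0$, a suitable $\theta$ makes $M$ symmetric. Some subdifferential of $\varphi$ is two-dimensional. By $(b)$, the equivalence holds if and only if $M$ is positive semidefinite, that is, $\det M\ge0$.

\paragraph{Proof of $(d)$.}
Take $a=0$ and $g=\mathbf e=M\mathbf e/4$, so that $E_a=\{0\}$. With indices modulo $3$, the free motions solve
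\[
\dot z_i=-1+\lambda_i+3\lambda_{i+1},\qquad\lambda_i\ge0,\qquad\lambda_iz_i=0.
\]
With $\lambda=e_i$, a free motion goes from $re_{i+1}$ to $2re_{i-1}$ in time $r$. Concatenating these motions for $r=2^k$, $k\in\mathbb Z$, gives a free motion that leaves the origin.

Consider now a bounded free motion on $\R$. It never lies in the open orthant, since it would then be unbounded backward in time. So whenever $z\ne0$, there is $i$ with $z_i=0<z_{i+1}$. At almost all such times $\dot z_i=0$ and $\lambda_{i+1}=0$, hence $\lambda_i=1$ and
\[
\frac{\dd}{\dd t}(z_1+z_2+z_3)=-3+4(\lambda_1+\lambda_2+\lambda_3)\ge1.
\]
If the motion were nonzero at some time, it would therefore be unbounded forward in time. So there is no hovering motion, and the contact is ejective. \qed

\section{Appendix}

\subsection{From large deviations to the filtering density}

\begin{lemma}\label{lem:density}
For all data, $\V$ is continuous on $K\times(0,\infty)$, and the measures $q_t^\e$ have a continuous density on $\inter K\times(0,\infty)$. If \eqref{eq:ldq} holds for all $t>0$, then $-\e\log q^\e\to\V$ locally uniformly on the latter set.
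\end{lemma}

\begin{proof}
The lower semicontinuity of $\V$ follows from Lemma~\ref{lem:compact} and the weak lower semicontinuity of the $L^2$ norm. For upper semicontinuity, let $x$ be optimal for $\V(z,t)$. Follow $x$ until time $t-r$, and then go straight to $z'$, arriving at time $t'$. This gives
\[
\limsup_{(z',t')\to(z,t)}\V(z',t')\le\V(z,t)+C\Big(r+\frac{|z-x(t-r)|^2}r\Big)\le\V(z,t)+C\int_{t-r}^t(1+|\dot x|^2).
\]
The last term tends to $0$ with $r$.

By It\^o's formula, in the sense of distributions on $\inter K\times(0,\infty)$,
\[
\partial_tq^\e=\frac\e2\dive(\sigma\sigma^\top\nabla q^\e)-\dive\big((f+b)q^\e\big)-\frac1{2\e}|\dot y-h|^2q^\e.
\]
The leading coefficient is constant and elliptic, and the others are locally bounded. A nonnegative measure solution of such an equation has a locally H\"older continuous density, which is a weak solution with locally square integrable gradient \cite[Chapter 6]{BKRS}. Since $t\mapsto q_t^\e$ is weakly continuous, this is the density of $q_t^\e$ for every $t>0$.

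In the variables $(x/\e,t/\e)$, the ellipticity and the bounds on the coefficients do not depend on $\e$. The parabolic Harnack inequality \cite{AronsonSerrin} therefore gives, on each compact subset of $\inter K\times(0,\infty)$ and for small $\e$,
\[
q^\e(x',t')\le Cq^\e(x'',t'')\qquad\text{if }\ \e\le t''-t'\le2\e\ \text{ and }\ |x''-x'|\le t''-t'.
\]
Let $(x_\e,t_\e)\to(x,t)\in\inter K\times(0,\infty)$. For small $r$, let $U$ be the open ball of radius $r/2$ around $x$. Iterating the inequality along segments and integrating over $U$, we obtain for small $\e$
\[
e^{-Cr/\e}\,q^\e_{t-r}(U)\le|U|\,q^\e(x_\e,t_\e)\le e^{Cr/\e}\,q^\e_{t+r}(U),
\]
with $C$ independent of $r$. By \eqref{eq:ldq}, all limit points of $-\e\log q^\e(x_\e,t_\e)$ lie between $\inf_{\overline U}\V(\cdot,t+r)-Cr$ and $\inf_U\V(\cdot,t-r)+Cr$. Both bounds tend to $\V(x,t)$ as $r\to0$. This proves the locally uniform convergence.
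\end{proof}

\end{document}
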